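\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mi}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\Large\bf Systems of PDEs with Interconnected Obstacles and Non-Monotone Lipschitz Drivers: a Short Proof of Well-Posedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamad\`ene, Mnif and Neffati proved that a system of PDEs with interconnected obstacles has exactly one continuous viscosity solution of polynomial growth when the drivers are Lipschitz, not necessarily monotone, and the switching costs are non-negative with no free loop. We give a short proof under the same assumptions. It uses the classical theorem on a single equation with a fixed obstacle and no earlier result on systems. One estimate for the Picard iteration gives existence, continuity and uniqueness, together with the representation by the unique solution of the associated system of reflected BSDEs.
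\end{abstract}

\noindent\textbf{Keywords}: Interconnected obstacles; Viscosity solution; Optimal switching; Reflected backward stochastic differential equations; Picard iteration.

\section{Introduction}

Let $m\ge2$ and $\mi:=\{1,\dots,m\}$. This paper concerns the following system for $u=(u^i)_{i\in\mi}$ on $[0,T]\times\R^k$: for every $i\in\mi$,
\begin{equation}\label{pde}
\begin{cases}
\min\big\{u^i-M_i(t,x,u)\,;\ -\partial_tu^i-\cL u^i-f_i(t,x,u,\sigma^\top D_xu^i)\big\}=0,\\
u^i(T,x)=h_i(x).
\end{cases}
\end{equation}
The obstacles and the differential operator are given by
\[
M_i(t,x,y):=\max_{j\ne i}\{y^j-g_{ij}(t,x)\},\qquad
\cL\varphi:=b^\top D_x\varphi+\tfrac12\mathrm{Tr}[\sigma\sigma^\top D^2_{xx}\varphi],
\]
so that $\cL$ generates the diffusion $X=X^{t,x}$ defined by
\begin{equation}\label{sde}
dX_s=b(s,X_s)\,ds+\sigma(s,X_s)\,dB_s\ \text{ on }[t,T],\qquad X_s=x\ \text{ on }[0,t].
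\end{equation}

The system comes from optimal switching. A plant earns at rate $f_i$ while it runs in mode $i$, pays $g_{ij}$ to pass from mode $i$ to mode $j$, and receives $h_i$ if it ends in mode $i$. When the $f_i$ depend only on $(t,x)$, the best expected profit from mode $i$ is $u^i(t,x)$.

The probabilistic counterpart of \eqref{pde} is a system of reflected backward stochastic differential equations (BSDEs): for $i\in\mi$ and $s\in[t,T]$,
\begin{equation}\label{rbsde}
\begin{cases}
Y^i_s=h_i(X_T)+\int_s^Tf_i(r,X_r,Y_r,Z^i_r)\,dr+K^i_T-K^i_s-\int_s^TZ^i_r\,dB_r,\\[3pt]
Y^i_s\ge M_i(s,X_s,Y_s),\qquad \int_t^T\big(Y^i_r-M_i(r,X_r,Y_r)\big)\,dK^i_r=0.
\end{cases}
\end{equation}
It was studied by Hu and Tang \cite{HT}, and by Hamad\`ene and Zhang \cite{HZ} for drivers $f_i$ which are non-decreasing in $y^j$, $j\ne i$. Chassagneux, Elie and Kharroubi \cite{CEK} removed this monotonicity condition. For \eqref{pde}, Hamad\`ene and Morlais \cite{HM} treated the monotone case. Hamad\`ene, Mnif and Neffati \cite{HMN} then proved the general result. Under assumptions (H1)--(H3) below (Lipschitz drivers, non-negative costs with no free loop, consistent terminal values, continuous data of polynomial growth), system \eqref{pde} has a unique continuous viscosity solution of polynomial growth, and $Y_s=u(s,X_s)$.

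The proof in \cite{HMN} freezes the argument $y$ of the drivers, so each iterate is still a system with interconnected obstacles. It therefore needs the existence, comparison and switching representation theorems for monotone systems of reflected BSDEs, the contraction of \cite{CEK}, and the well-posedness theorem of \cite{HM}. Continuity is then obtained for bounded data on successive short time intervals, and for general data by a change of unknown. The extensions to equations with jumps \cite{HMN2,HMN3} also start from the theory of monotone systems.

Here we prove the same theorem without any of those results. We freeze $y$ in the drivers and in the obstacles at once. Each iterate then consists of $m$ separate scalar problems, covered by the theorem of El Karoui, Kapoudjian, Pardoux, Peng and Quenez \cite{EKPPQ}. We show that any two sequences of iterates with a common square integrable bound approach each other (Proposition \ref{key}). The reason is that, along a common switching strategy, the costs cancel in the difference. What remains is a Gronwall term and the contribution of the event that many switches occur, which is small because loops are not free. Comparing a sequence with its shifts gives existence and continuity. Comparing two constant sequences gives uniqueness.

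Several ingredients are borrowed. The scheme is iterated optimal stopping, classical in impulse control \cite{BL} and used for switching in \cite{DHP,HZ,HM}, where it converges because it is increasing. The strategy built from hitting times is that of the verification theorems in those papers. Comparing solutions along one strategy in order to avoid monotonicity is the idea of \cite{CEK}, and deriving uniqueness for \eqref{pde} from uniqueness for \eqref{rbsde} is the idea of \cite{HMN}. Bounding the number of interventions by their cost is also a known device. The closest use of it that we know is by Perninge \cite[Lemma 3.6]{P}, for impulse costs bounded below by a positive constant, with non-local drivers handled afterwards by a second iteration. The contribution of the present paper is Proposition \ref{key}, which treats both couplings in one iteration, with no ordering of the iterates and no positive lower bound on the costs.

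Section 2 contains the assumptions and the scalar theorem. Section 3 proves the estimate and the uniqueness for \eqref{rbsde}. Section 4 proves the main result, Theorem \ref{main}.

\section{Preliminaries and notation}

Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\cF,\PP)$ with augmented natural filtration $(\cF_s)_{s\le T}$, and write $\E_s:=\E[\,\cdot\mid\cF_s]$. On $\R^m$ we use the norm $|y|:=\max_i|y^i|$; the other norms are Euclidean. We use the following spaces, the processes being indexed by $[t,T]$:
\begin{itemize}
\item[a)] $\mathcal S^2$: continuous adapted real processes $Y$ with $\E[\sup_s|Y_s|^2]<\infty$;
\item[b)] $\mathcal A^2$: non-decreasing $K\in\mathcal S^2$ with $K_t=0$;
\item[c)] $\mathcal H^{2,d}$: progressively measurable $\R^d$-valued processes $Z$ with $\E\int_t^T|Z_s|^2ds<\infty$;
\item[d)] $\Pi$: continuous real functions on $[0,T]\times\R^k$ of polynomial growth in $x$, uniformly in $t$.
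\end{itemize}
Solutions of \eqref{rbsde} are sought in $(\mathcal S^2\times\mathcal H^{2,d}\times\mathcal A^2)^m$.

The coefficients $b$ and $\sigma$, with values in $\R^k$ and $\R^{k\times d}$, are continuous on $[0,T]\times\R^k$ and Lipschitz in $x$ uniformly in $t$. The standard estimates for \eqref{sde} give, for every $p\ge1$,
\begin{equation}\label{flow}
\begin{gathered}
\E\big[\sup\nolimits_{s\le T}|X^{t,x}_s|^p\big]\le C_p(1+|x|^p),\\
(t,x)\mapsto X^{t,x}\ \text{ is continuous with values in }L^2\big(\Omega;C([0,T];\R^k)\big).
\end{gathered}
\end{equation}
The following assumptions, which are those of \cite{HMN}, hold throughout.
\begin{itemize}
\item[\textbf{(H1)}] Each $f_i:[0,T]\times\R^k\times\R^m\times\R^d\to\R$ is continuous in $(t,x)$ uniformly in $(y,z)$, and $f_i(\cdot,\cdot,0,0)\in\Pi$. For some constant $\mu$,
\[
|f_i(t,x,y,z)-f_i(t,x,y',z')|\le\mu\,(|y-y'|+|z-z'|).
\]
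\item[\textbf{(H2)}] The $g_{ij}$ belong to $\Pi$, $g_{ij}\ge0$ and $g_{ii}=0$. No loop is free: for distinct $i_1,\dots,i_p\in\mi$ with $p\ge2$,
\[
g_{i_1i_2}+\dots+g_{i_{p-1}i_p}+g_{i_pi_1}>0\quad\text{on }[0,T]\times\R^k.
\]
\item[\textbf{(H3)}] The function $h=(h_i)_{i\in\mi}$ is continuous, of polynomial growth, and $h_i(x)\ge M_i(T,x,h(x))$ for all $i$ and $x$.
\end{itemize}

Consider first a single equation with terminal value $\psi$, obstacle $S$ and driver $F$:
\begin{equation}\label{scalarpde}
\min\big\{w-S\,;\ -\partial_tw-\cL w-F(t,x,\sigma^\top D_xw)\big\}=0,\qquad w(T,\cdot)=\psi.
\end{equation}

\begin{definition}\label{visc}
(i) A continuous function $w$ is a viscosity solution of \eqref{scalarpde} if $w(T,\cdot)=\psi$ and, whenever $\phi\in C^{1,2}$ and $w-\phi$ has a local maximum (resp.\ minimum) at a point of $[0,T)\times\R^k$, we have at that point
\[
\min\big\{w-S\,;\ -\partial_t\phi-\cL\phi-F(t,x,\sigma^\top D_x\phi)\big\}\le0\quad(\text{resp.}\ \ge0).
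\]
(ii) A continuous $\R^m$-valued function $v$ is a viscosity solution of \eqref{pde} if each $v^i$ is a viscosity solution of \eqref{scalarpde} with
\begin{equation}\label{frozen}
\psi=h_i,\qquad S(t,x)=M_i(t,x,v(t,x)),\qquad F(t,x,z)=f_i(t,x,v(t,x),z).
\end{equation}
\end{definition}

This is the notion used in \cite{HMN}. Apart from standard stochastic calculus, the only result we quote is the following one. See \cite[Theorem 5.2 and Section 8, in particular Theorems 8.5 and 8.6]{EKPPQ}; the statement is also collected in \cite[Theorem 2.5]{P}.

\begin{theorem}[\cite{EKPPQ}]\label{scalar}
Let $\psi$ be continuous of polynomial growth and let $S\in\Pi$ satisfy $S(T,\cdot)\le\psi$. Let $F$ be continuous in $(t,x)$ uniformly in $z$ and Lipschitz in $z$ uniformly in $(t,x)$, with $F(\cdot,\cdot,0)\in\Pi$. Then \eqref{scalarpde} has a unique viscosity solution $w$ in $\Pi$. For every $(t,x)$ there is $(Z,K)\in\mathcal H^{2,d}\times\mathcal A^2$ such that $Y_s:=w(s,X_s)$ satisfies, on $[t,T]$,
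\[
\begin{cases}
Y_s=\psi(X_T)+\int_s^TF(r,X_r,Z_r)\,dr+K_T-K_s-\int_s^TZ_r\,dB_r,\\[3pt]
Y_s\ge S(s,X_s),\qquad\int_t^T\big(Y_r-S(r,X_r)\big)\,dK_r=0.
\end{cases}
\]
\end{theorem}

\begin{remark}
It makes no difference whether the viscosity inequalities are required at $t=0$ or only for $t>0$. Indeed, a local maximum of $w-\phi$ at $(0,x)$ may be assumed strict. It is then a limit, as $\varepsilon\downarrow0$, of local maxima of $w-\phi-\varepsilon/t$ with $t>0$. The extra term $\varepsilon/t^2$ in the inequality is positive and can be dropped. Minima are treated symmetrically.
\end{remark}

\section{Picard sequences for the system of reflected BSDEs}

In this section $(t,x)$ is fixed and $X=X^{t,x}$.

\begin{definition}
Let $U,Y\in(\mathcal S^2)^m$. We call $Y$ a \emph{successor} of $U$ if for each $i\in\mi$ there is $(Z^i,K^i)\in\mathcal H^{2,d}\times\mathcal A^2$ such that, on $[t,T]$,
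\begin{equation}\label{succ}
\begin{cases}
Y^i_s=h_i(X_T)+\int_s^Tf_i(r,X_r,U_r,Z^i_r)\,dr+K^i_T-K^i_s-\int_s^TZ^i_r\,dB_r,\\[3pt]
Y^i_s\ge M_i(s,X_s,U_s),\qquad\int_t^T\big(Y^i_r-M_i(r,X_r,U_r)\big)\,dK^i_r=0.
\end{cases}
\end{equation}
A \emph{Picard sequence} is a sequence $(Y^n)_{n\ge0}$ in $(\mathcal S^2)^m$ such that $Y^0_T=h(X_T)$ and each $Y^n$, $n\ge1$, is a successor of $Y^{n-1}$. The corresponding triples are written $(Y^{n,i},Z^{n,i},K^{n,i})$.
\end{definition}

Thus the solutions of \eqref{rbsde} are the constant Picard sequences.

We need two elementary lemmas. The first is the usual change of probability which removes the dependence on $z$. For $\zeta\in\mathcal H^{2,d}$ and $s\in[t,T]$, put
\[
J_s(\zeta):=\int_s^T\mu|\zeta_r|\,dr-\int_s^T\zeta_r\,dB_r,\qquad\kappa:=e^{\mu^2T}.
\]

\begin{lemma}\label{girsanov}
Let $V,\xi\in L^2(\Omega)$ satisfy $V\le\xi+J_s(\zeta)$.
\begin{itemize}
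\item[(a)] If $V$ is $\cF_s$-measurable, then $(V^+)^2\le\kappa\,\E_s[\xi^2]$.
\item[(b)] If $V\ge0$, then $\big(\E_s[\sqrt V]\big)^4\le\kappa^3\,\E_s[\xi^2]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\beta:=\mu\zeta/|\zeta|$, with $\beta:=0$ where $\zeta=0$, and let $\rho:=\exp\big(\int_s^T\beta_r\,dB_r-\frac12\int_s^T|\beta_r|^2dr\big)$. Since $|\beta|\le\mu$, we have $\E_s[\rho]=1$, $\E_s[\rho^2]\le\kappa$ and $\E_s[\rho^{-1}]\le\kappa$. By Girsanov's theorem, $J_s(\zeta)=-\int_s^T\zeta_r\,(dB_r-\beta_r\,dr)$ is a Brownian integral under $\rho\,d\PP$. Its conditional mean vanishes by the Burkholder--Davis--Gundy inequality, because $\E[\rho\,(\int_s^T|\zeta_r|^2dr)^{1/2}]<\infty$. Hence
\[
\E_s[\rho V]\le\E_s[\rho\,\xi]\le\big(\kappa\,\E_s[\xi^2]\big)^{1/2}.
\]
In case (a) the left side equals $V$. In case (b), use $(\E_s[\sqrt V])^2\le\E_s[\rho^{-1}]\,\E_s[\rho V]$.
\end{proof}

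The second lemma says that $m$ consecutive switches cannot be both quick and cheap. For a path $\mathbf x\in C([0,T];\R^k)$, put
\[
\gamma(\mathbf x):=\min\Big\{r_m-r_1+\sum_{l=1}^mg_{i_{l-1}i_l}(r_l,\mathbf x(r_l))\Big\},
\]
where the minimum is over $0\le r_1\le\dots\le r_m\le T$ and $i_0,\dots,i_m\in\mi$ with $i_l\ne i_{l-1}$ for all $l$.

\begin{lemma}\label{loop}
The function $\gamma$ is strictly positive and continuous for the uniform norm.
\end{lemma}

\begin{proof}
The minimum is attained by compactness. If it were $0$, all the $r_l$ would coincide and all $m$ costs would vanish. Two of the $m+1$ indices are equal, and a closest such pair would delimit a free loop, contrary to (H2). Continuity follows from the uniform continuity of the $g_{ij}$ on compact sets.
\end{proof}

We can now prove the central estimate.

\begin{proposition}\label{key}
Assume (H1)--(H3). Let $(Y^n)$ and $(\tilde Y^n)$ be Picard sequences. Let $R\ge1$ be a square integrable random variable which bounds $|Y^n_r|$, $|\tilde Y^n_r|$ and $|f_i(r,X_r,0,0)|$ for all $n$, $i$ and $r\in[t,T]$. For an integer $N\ge1$, put
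\begin{equation}\label{eta}
\eta_N:=\big(R^2-N\sqrt{\gamma(X)}\big)^++R^2/N.
\end{equation}
Then $\E[\eta_N]\downarrow0$ as $N\to\infty$ and, with a constant $C$ depending only on $\mu$ and $T$,
\[
\E\big[|Y^n_s-\tilde Y^n_s|^2\big]\le C\,\E[\eta_N]\qquad\text{for all }n\ge mN^5\text{ and }s\in[t,T].
\]
\end{proposition}

\begin{proof}
Write $\gamma$ for $\gamma(X)$. As $\gamma>0$ and $\eta_N\le2R^2$, the first claim follows by dominated convergence. For the second, put
\[
\nu:=mN^4,\qquad\Delta_n(r):=\sup_{p\ge n}|Y^p_r-\tilde Y^p_r|\le2R,
\]
and fix $s\in[t,T]$, $i\in\mi$, $n\ge0$ and $p\ge n+\nu$. All constants below depend only on $\mu$ and $T$.

\medskip\noindent\textbf{Step 1: Following both sequences along one strategy.}
Start from $\theta_0:=s$ and $\alpha_0:=i$. For $l=1,\dots,\nu$, define the stopping time
\[
\theta_l:=\inf\big\{r\ge\theta_{l-1}:\ Y^{p-l+1,\alpha_{l-1}}_r=M_{\alpha_{l-1}}(r,X_r,Y^{p-l}_r)\big\}\wedge T.
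\]
If $\theta_l<T$, let $\alpha_l$ be the least index $j\ne\alpha_{l-1}$ which attains the maximum in this obstacle at time $\theta_l$. If $\theta_l=T$, let $\alpha_l:=\alpha_{l-1}$. Then $\alpha_l$ is $\cF_{\theta_l}$-measurable, and with $c_l:=g_{\alpha_{l-1}\alpha_l}(\theta_l,X_{\theta_l})$ we have
\begin{equation}\label{switch}
Y^{p-l+1,\alpha_{l-1}}_{\theta_l}=Y^{p-l,\alpha_l}_{\theta_l}-c_l,\qquad
\tilde Y^{p-l+1,\alpha_{l-1}}_{\theta_l}\ge\tilde Y^{p-l,\alpha_l}_{\theta_l}-c_l.
\end{equation}
On $\{\theta_l<T\}$, the equality holds by construction and the inequality is the obstacle constraint. On $\{\theta_l=T\}$, we have $c_l=0$ and all four values equal $h_{\alpha_l}(X_T)$.

For $\theta_{l-1}<r\le\theta_l$, put
\[
\zeta_r:=Z^{p-l+1,\alpha_{l-1}}_r,\qquad F_r:=f_{\alpha_{l-1}}(r,X_r,Y^{p-l}_r,\zeta_r),
\]
and set both to $0$ outside $(s,\theta_\nu]$. Define $\tilde\zeta$ and $\tilde F$ in the same way from $\tilde Y$ and $\tilde Z$, with the same $\theta_l$ and $\alpha_l$. There are finitely many pieces, so $\zeta,\tilde\zeta\in\mathcal H^{2,d}$. By (H1), and since $p-l\ge n$,
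\begin{equation}\label{drivers}
|F|\le(1+\mu)R+\mu|\zeta|,\qquad|F-\tilde F|\le\mu\Delta_n+\mu|\zeta-\tilde\zeta|.
\end{equation}
On $[\theta_{l-1},\theta_l]$ the continuous process $K^{p-l+1,\alpha_{l-1}}$ is constant, by the last condition in \eqref{succ}, while $\tilde K^{p-l+1,\alpha_{l-1}}$ is non-decreasing. Write the equation in \eqref{succ} on each of these intervals and sum, using \eqref{switch}. With $G:=c_1+\dots+c_\nu\ge0$, we get
\begin{align}
Y^{p,i}_s&=Y^{p-\nu,\alpha_\nu}_{\theta_\nu}-G+\int_s^TF_r\,dr-\int_s^T\zeta_r\,dB_r,\label{eqY}\\
\tilde Y^{p,i}_s&\ge\tilde Y^{p-\nu,\alpha_\nu}_{\theta_\nu}-G+\int_s^T\tilde F_r\,dr-\int_s^T\tilde\zeta_r\,dB_r.\label{eqYt}
\end{align}

\medskip\noindent\textbf{Step 2: The event $A:=\{\theta_\nu<T\}$ is small.}
On $A$ we have $\alpha_l\ne\alpha_{l-1}$ for every $l\le\nu$. Split the $\nu$ switches into $N^4$ blocks of $m$ consecutive ones. The duration of a block plus its cost is at least $\gamma$, and the durations add up to at most $T$. Together with \eqref{eqY} and \eqref{drivers}, this gives
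\[
N^4\gamma\,\one_A\le T+G\le(2+2T+\mu T)R+J_s(\zeta).
\]
By Lemma \ref{girsanov}(b), and since $R\ge1$,
\[
N^2\,\E_s[\sqrt\gamma\,\one_A]\le C\big(\E_s[R^2]\big)^{1/4}\le C\,\E_s[R^2].
\]
As $R^2\one_A\le(R^2-N\sqrt\gamma)^++N\sqrt\gamma\,\one_A$, we conclude that
\begin{equation}\label{small}
\E_s[R^2\one_A]\le C\,\E_s[\eta_N].
\end{equation}

\medskip\noindent\textbf{Step 3: A Gronwall argument.}
Subtract \eqref{eqYt} from \eqref{eqY}. The cost $G$ cancels, and outside $A$ so do the values at $\theta_\nu$. By \eqref{drivers},
\[
Y^{p,i}_s-\tilde Y^{p,i}_s\le2R\,\one_A+\mu\int_s^T\Delta_n(r)\,dr+J_s(\zeta-\tilde\zeta).
\]
Lemma \ref{girsanov}(a) and \eqref{small} now give a constant $C_1>0$ such that
\[
\big((Y^{p,i}_s-\tilde Y^{p,i}_s)^+\big)^2\le C_1\,\E_s\Big[\eta_N+\int_s^T\Delta_n(r)^2\,dr\Big].
\]
The right side depends neither on $i$ nor on $p\ge n+\nu$, and it is unchanged when the two sequences are exchanged. It therefore bounds $\Delta_{n+\nu}(s)^2$. Take expectations and put $a_n:=\sup_{s\in[t,T]}e^{2C_1s}\,\E[\Delta_n(s)^2]$. Since $C_1\int_s^Te^{2C_1(s-r)}dr\le\frac12$, we obtain
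\[
a_{n+\nu}\le C_1e^{2C_1T}\,\E[\eta_N]+\tfrac12a_n,\qquad a_0\le4e^{2C_1T}\,\E[R^2].
\]
Iterating $N$ times and using $2^{-N}R^2\le\eta_N$ yields $a_{N\nu}\le(2C_1+4)e^{2C_1T}\,\E[\eta_N]$. As $N\nu=mN^5$, the proof is complete.
\end{proof}

\begin{corollary}\label{unique}
Under (H1)--(H3), system \eqref{rbsde} has at most one solution.
\end{corollary}

\begin{proof}
Two solutions define two constant Picard sequences. Proposition \ref{key}, with
\[
R:=1+\sup_{r\in[t,T]}\big(|Y_r|+|\tilde Y_r|+\max_i|f_i(r,X_r,0,0)|\big)
\]
and $N\to\infty$, gives $Y=\tilde Y$. Identifying the martingale parts gives $Z=\tilde Z$, and then $K=\tilde K$.
\end{proof}

\section{The main result: well-posedness of the system of PDEs}

Let $v\in\Pi^m$ satisfy $v(T,\cdot)=h$. The data \eqref{frozen} meet the hypotheses of Theorem \ref{scalar}. For the driver this follows from (H1) and $v\in\Pi^m$, and for the obstacle and the terminal value from (H2) and (H3). Denote the resulting solution by $(\Lambda v)^i$. Then $\Lambda v\in\Pi^m$ and $(\Lambda v)(T,\cdot)=h$, and the second part of Theorem \ref{scalar} says that, for every $(t,x)$,
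\begin{equation}\label{link}
(\Lambda v)(\cdot,X^{t,x})\ \text{ is a successor of }\ v(\cdot,X^{t,x}).
\end{equation}
Define $u_0(t,x):=h(x)$ and $u_{n+1}:=\Lambda u_n$. To apply Proposition \ref{key} we need a bound which is uniform in $n$.

\begin{lemma}\label{bound}
There is $\Phi\in\Pi$ with $\Phi\ge1$ such that $|f_i(\cdot,\cdot,0,0)|\le\Phi$ and $|u_n|\le\Phi$ for all $i$ and $n$.
\end{lemma}

\begin{proof}
Choose $c_0\ge1$ and an integer $q\ge1$ such that $c_0(1+|x|^2)^q$ bounds $|h(x)|$ and all $|f_i(t,x,0,0)|$. Put $\Phi(t,x):=c_0e^{\lambda(T-t)}(1+|x|^2)^q$. Since $b$ and $\sigma$ grow at most linearly, $|\cL\Phi|+\mu|\sigma^\top D_x\Phi|\le c\,\Phi$ with $c$ independent of $\lambda$. Take $\lambda:=c+1+\mu$. Then
\begin{equation}\label{barrier}
|f_i(t,x,y,z)|+(\partial_t+\cL)\Phi\le\mu|z|-\mu|\sigma^\top D_x\Phi|\qquad\text{whenever }|y|\le\Phi(t,x).
\end{equation}

Clearly $|u_0|\le\Phi$. Suppose that $|u_n|\le\Phi$, and fix $(t,x)$ and $i$. By \eqref{link}, $Y^i:=u^i_{n+1}(\cdot,X)$ satisfies \eqref{succ} with $U=u_n(\cdot,X)$. Let $\theta$ be the first time at which $Y^i$ meets its obstacle, or $T$ if there is none. Then $K^i_\theta=0$, and $Y^i_\theta\le\Phi(\theta,X_\theta)$ because $g_{ij}\ge0$, $|u_n|\le\Phi$ and $|h|\le\Phi(T,\cdot)$. Put $\chi_r:=(\sigma^\top D_x\Phi)(r,X_r)$, which belongs to $\mathcal H^{2,d}$ by \eqref{flow}. It\^o's formula for $\Phi(\cdot,X)$ on $[t,\theta]$ and \eqref{barrier} give
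\[
Y^i_t-\Phi(t,x)\le J_t\big((Z^i-\chi)\one_{[t,\theta]}\big).
\]
The same computation on $[t,T]$, with $K^i_T\ge0$, gives
\[
-Y^i_t-\Phi(t,x)\le J_t(-Z^i-\chi).
\]
By Lemma \ref{girsanov}(a) with $\xi=0$, we get $|u^i_{n+1}(t,x)|=|Y^i_t|\le\Phi(t,x)$.
\end{proof}

We now obtain the main theorem of \cite{HMN}, including the solvability of \eqref{rbsde} and the continuous representation on which its statement rests.

\begin{theorem}\label{main}
Let $b$ and $\sigma$ be continuous, and Lipschitz in $x$ uniformly in $t$, and assume (H1)--(H3). Then system \eqref{pde} has a unique viscosity solution $u$ in the class of continuous functions of polynomial growth. For every $(t,x)\in[0,T]\times\R^k$, system \eqref{rbsde} has a unique solution, and
\[
Y^i_s=u^i(s,X^{t,x}_s),\qquad s\in[t,T],\ i\in\mi.
\]
Moreover $u_n\to u$ uniformly on compact subsets of $[0,T]\times\R^k$.
\end{theorem}

\begin{proof}
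\textbf{Step 1: Convergence.}
Fix $(t,x)$ and $p\ge0$. By \eqref{link}, both $(u_n(\cdot,X^{t,x}))_n$ and $(u_{n+p}(\cdot,X^{t,x}))_n$ are Picard sequences. By Lemma \ref{bound} and \eqref{flow}, Proposition \ref{key} applies to them with $R:=\max_{0\le r\le T}\Phi(r,X^{t,x}_r)$. Write $\varepsilon_N(t,x):=\E[\eta_N]$, which does not depend on $p$. Taking $s=t$ gives
\begin{equation}\label{cauchy}
|u_n(t,x)-u_{n+p}(t,x)|^2\le C\,\varepsilon_N(t,x)\qquad\text{for all }n\ge mN^5,\ p\ge0.
\end{equation}
By Lemma \ref{loop}, the variable $\eta_N$ in \eqref{eta} is a fixed continuous function of the path $X^{t,x}$, bounded by a polynomial in its uniform norm. So $\varepsilon_N$ is continuous in $(t,x)$, by \eqref{flow} and uniform integrability. Since $\varepsilon_N\downarrow0$ pointwise, Dini's theorem makes this convergence uniform on compact sets. By \eqref{cauchy}, $(u_n)$ converges uniformly on compact sets to a continuous function $u$, with $|u|\le\Phi$ and $u(T,\cdot)=h$.

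\medskip\noindent\textbf{Step 2: The limit solves \eqref{pde}.}
This is the usual stability argument. Let $u^i-\phi$ have a local maximum at $(t_0,x_0)\in[0,T)\times\R^k$. Adding $(t-t_0)^2+|x-x_0|^4$ to $\phi$, we may assume that it is strict. For large $n$, the function $u^i_{n+1}-\phi$ then has a local maximum at some $(t_n,x_n)$, with $(t_n,x_n)\to(t_0,x_0)$. At $(t_n,x_n)$,
\[
\min\big\{u^i_{n+1}-M_i(t_n,x_n,u_n)\,;\ -\partial_t\phi-\cL\phi-f_i(t_n,x_n,u_n,\sigma^\top D_x\phi)\big\}\le0.
\]
Letting $n\to\infty$ gives the required inequality for $u$ at $(t_0,x_0)$. Local minima are treated in the same way.

\medskip\noindent\textbf{Step 3: Representation and uniqueness.}
Let $v\in\Pi^m$ be any viscosity solution of \eqref{pde}. By Definition \ref{visc}, $v^i$ solves the scalar problem which defines $(\Lambda v)^i$. The uniqueness in Theorem \ref{scalar} gives $v=\Lambda v$. By \eqref{link}, the process $v(\cdot,X^{t,x})$ is its own successor, that is, it is the $Y$-component of a solution of \eqref{rbsde}.

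Taking $v=u$ shows that \eqref{rbsde} has a solution with the stated representation, and this solution is unique by Corollary \ref{unique}. For an arbitrary $v$ it follows that $v(\cdot,X^{t,x})=u(\cdot,X^{t,x})$ on $[t,T]$. At time $t$ this reads $v(t,x)=u(t,x)$.
\end{proof}

\end{document}
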